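# HOW MUCH MEMORY DOES EACH AGENT NEED? A CODED PROXIMAL GRADIENT ALGORITHM AND A MATCHING LOWER BOUND FOR STATIONARY LINEAR METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PG-EXTRA solves convex composite consensus problems in $\mathbb{R}^p$ while each agent holds $2p$ numbers. We determine how far this can be reduced by stationary linear methods that communicate once per iteration, start from a fixed state, and keep their states bounded. Memory is counted at the moment of communication, and coefficients may depend on the graph. For every connected graph and every $p$, we give a necessary and sufficient condition on the agents' memory budgets for such a method to exist.

The lower bound allows any fixed number of oracle calls per iteration. The matching algorithm spreads an error-correcting code of the solution over the network and uses one gradient and one ordinary proximal step per agent. If a solution with multipliers exists, it converges with the running-best $o(1/k)$ residual rate proved for PG-EXTRA, with constants that depend on the code. In particular, $p+\lceil p/d\rceil$ numbers per agent suffice on every $d$-connected graph. Within the class, this is optimal if the graph is also $d$-regular and has more than $(d+1)p$ agents, while on some trees $2p$ cannot be improved.

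***Index Terms***— Decentralized optimization, proximal gradient method, memory lower bound, linear codes

## 1. INTRODUCTION

Let $n\ge2$ agents, linked by a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, seek a common solution of

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1}$$

All functions are convex. Only agent $i$ can evaluate the gradient of $s_i$ and the proximal map $\operatorname{prox}_{\alpha r_i}(y)=\arg\min_x r_i(x)+\frac1{2\alpha}\|x-y\|^2$.

Shi, Ling, Wu, and Yin [1] introduced PG-EXTRA for this problem. After its recursion is summed, it reads

$$\mathbf x^{k+1}=\operatorname{prox}_{\alpha\mathbf r}\big(W\mathbf x^k-\mathbf y^k-\alpha\nabla\mathbf s(\mathbf x^k)\big),\qquad \mathbf y^{k+1}=\mathbf y^k+(\tilde W-W)\mathbf x^k,\tag{2}$$

where $\mathbf y^0=0$ and the matrices $W,\tilde W$ mix the vectors of neighboring agents. The correction $\mathbf y^k$ gives exact convergence with a fixed step size, at the price of doubling each agent's memory. We ask how much of this second vector is needed, and by which agents.

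### 1.1. Related Work

The limits of PG-EXTRA have been studied mainly in terms of step size and speed. Li and Yan [2] obtained a sharp step size bound for the standard mixing matrices. Alghunaim et al. [3] showed that private nonsmooth terms preclude dimension-independent linear rates.

Results on memory fall into two groups. In the first, Sundararajan, Van Scoy, and Lessard [4] proved that one stored vector per agent is insufficient for linear gradient methods that are homogeneous across agents and coordinates.

The second group concerns *lifting*, the total number of stored vectors. Ryu [5] and Malitsky and Tam [6] showed that resolvent splittings with one evaluation of each of $n$ operators have minimal lifting $n-1$. Forward steps are treated in [7, 8], and graph-based schemes in [9, 10]. The schemes with lifting $n-1$ pass resolvent values between agents within an iteration, so their agents do not work simultaneously as in (2).

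The lower bounds in both groups count whole vectors and do not depend on the graph. Our model counts individual numbers at individual agents, including the numbers being sent. We know of no earlier characterization of the feasible budgets.

We borrow three tools:

- Lemma 1 adapts the Hall-type support condition and support reduction of Dau, Song, and Yuen [11] for maximum distance separable codes. Related rank statements appear in list decoding [12], [13, Theorem 2.11].
- The convergence proof uses a multiplier of Zames–Falb type [14, 15].
- Lemma 4 uses a resisting oracle in the manner of [16].

We prove the versions that we need.

### 1.2. Contributions and Paper Organization

Write $N[P]$ for the set $P\subseteq\mathcal V$ together with its neighbors, and $h(P)=\sum_{i\in P}h_i$. Call an integer budget $m=(m_1,\dots,m_n)$ **admissible** if $\delta_i\triangleq m_i-p\ge0$ for all $i$ and there are integers $h_i\ge0$ such that

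$$h(N[P])\ \ge\ p+\delta(P)\quad\text{for all }\emptyset\ne P\subseteq\mathcal V,\quad\text{with equality for }P=\mathcal V.\tag{3}$$

Our main result concerns the stationary linear methods defined in Section 2.1.

> *An exact method in which agent $i$ holds $m_i$ numbers exists if and only if $m$ is admissible.*

Section 2 constructs an algorithm for every admissible budget, and Section 3 proves its convergence (Theorem 1). Section 4 proves necessity (Theorem 2) and extends it to smooth nonlinear methods with a nondegenerate fixed point. Section 5 evaluates (3) on specific networks and shows that mixing coordinates can strictly reduce memory.

The result concerns memory only. We do not claim that the algorithm needs as few iterations as PG-EXTRA, and its coefficients are designed offline from the whole graph. The lower bound does not cover time-varying methods.

### 1.3. Notation

Agent $i$'s copy of $x$ is $x_{(i)}$, and $\mathbf x\in\mathbb R^{np}$ stacks these copies. It is *consensual* if they all agree. Put $\mathbf s(\mathbf x)=\sum_i s_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_i r_i(x_{(i)})$. Let

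$$J=\mathbf 1\otimes I_p,\qquad \Pi=JJ^{\mathrm T}/n,\qquad Q=I-\Pi,$$

so that $\Pi$ projects onto the consensual vectors. Norms are Euclidean for vectors and spectral for matrices.

## 2. ALGORITHM DEVELOPMENT

### 2.1. Problems and Methods

**Assumption 1 (Convexity and smoothness)** *Each $r_i$ is proper, closed, and convex. Each $s_i$ is convex with an $L$-Lipschitz gradient, where $L>0$ is given.*

**Assumption 2 (Solution with multipliers)** *There are $x^*$ and $g_i^*\in\partial r_i(x^*)$ with $\sum_i(\nabla s_i(x^*)+g_i^*)=0$.*

Assumption 2 is the optimality condition on which the analysis in [1] rests. It holds, for example, if (1) has a minimizer and the $r_i$ are finite.

In a *stationary linear method*, agent $i$ has $m_i$ real registers. In each iteration, all agents simultaneously do the following:

1. Read their own registers and those of their neighbors.
2. Make a fixed finite list of calls to $\nabla s_i$ and to proximal maps of $r_i$ with fixed step sizes.
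3. Output an estimate and overwrite their own registers.

Each oracle argument, output, and new register value is a fixed linear function of the registers read and the agent's earlier oracle answers in that iteration. The coefficients may depend on $\mathcal G$, $p$, $L$, and the agent. As with lifting, coefficients and scratch space within an iteration are not counted.

We allow either of two ways to start.

- **(S1)** The initial state is fixed independently of the problem.
- **(S2)** The initial state is computed by any deterministic, possibly centralized, procedure that makes a bounded number of oracle calls. In this case each agent must make one proximal call per iteration and output its result.

A method is *exact* if, under Assumptions 1 and 2, its registers stay bounded and all outputs converge to a common minimizer of (1). With the parameters of [1] and a fixed $\mathbf x^0$, (2) is an exact method of type (S1) with $m_i=2p$.

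### 2.2. Encoding the Solution over the Network

The network will store scalar *shares* $\phi_a^{\mathrm T}x$ of the solution. Each share $a$ has an owner $o(a)$, and agent $i$ works with a set $S_i$ of nearby shares.

**Lemma 1 (Code)** *If $m$ is admissible, there are a finite set $S$, a map $o:S\to\mathcal V$, subsets $S_i\subseteq S$, and vectors $\phi_a\in\mathbb R^p$ with the following properties.*

1. *$|S_i|\le m_i$. The set $S_i$ contains all shares owned by $i$, and only shares owned by agents in $N[i]$.*
2. *For each $i$, the vectors $\phi_a$, $a\in S_i$, span $\mathbb R^p$.*
3. *If $\phi_a^{\mathrm T}x_{(i)}=\phi_a^{\mathrm T}x_{(o(a))}$ for all $i$ and all $a\in S_i$, then $\mathbf x$ is consensual.*

*Proof.* Give $h_j$ shares to agent $j$. Initially let $S_i$ consist of all shares owned in $N[i]$, and write $S_P=\bigcup_{i\in P}S_i$. Then (3) becomes

$$|S_P|\ge p+\delta(P)\quad(P\neq\emptyset),\qquad |S|=p+\delta(\mathcal V).\tag{4}$$

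Call a nonempty $P$ *tight* if its inequality is an equality. If two tight sets $P,P'$ intersect, then

$$p+\delta(P\cap P')\le|S_{P\cap P'}|\le|S_P\cap S_{P'}|=|S_P|+|S_{P'}|-|S_{P\cup P'}|\le p+\delta(P\cap P').$$

Hence $P\cap P'$ is tight and $S_{P\cap P'}=S_P\cap S_{P'}$. We make two reductions that preserve (4).

*First, we arrange that no agent owns more than $p$ shares.* Suppose that $j$ owns more. Each $S_P$ contains all of its shares or none. Consider the tight sets of the first kind, which include $\mathcal V$. Two disjoint ones would give $|S_{P\cup P'}|<p+\delta(P\cup P')$, contrary to (4). The family is therefore closed under intersection and has a smallest member $P_0$. Moreover, $\delta(P_0)=|S_{P_0}|-p>0$.

Delete one share of $j$, and decrease by one some positive $\delta_i$ with $i\in P_0$. Every tight set that loses a share contains $i$, so (4) persists. Repeat as needed.

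*Second, we arrange that $|S_i|=p+\delta_i$ for all $i$.* Suppose that $|S_i|>p+\delta_i$, and let $P_0$ be the smallest tight set containing $i$. Then $P_0\ne\{i\}$, and

$$|S_i\setminus S_{P_0\setminus\{i\}}|=|S_{P_0}|-|S_{P_0\setminus\{i\}}|\le\delta_i.$$

Thus more than $p$ elements of $S_i$ lie in $S_{P_0\setminus\{i\}}$, and one of them is not owned by $i$. Remove it from $S_i$. No tight set loses a share, so (4) persists. Repeating this gives property 1.

Now form a matrix $H$ with columns indexed by $S$ and, for each $i$, with $\delta_i$ rows supported on $S_i$. If any $p$ columns are deleted, the remaining square pattern has a perfect matching, by (4) and Hall's theorem. Every maximal minor is therefore a nonzero polynomial in the free entries. Choose the entries so that all these minors are nonzero.

Then $\ker H$ has dimension $p$, and none of its nonzero vectors vanishes in $p$ positions. Let the columns of $\Gamma\in\mathbb R^{|S|\times p}$ be a basis of $\ker H$, with $\Gamma=I$ if $H$ has no rows. Take the rows of $\Gamma$ as the $\phi_a^{\mathrm T}$. Any $p$ of them are independent, which gives property 2.

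Under the hypothesis of property 3, the vector $v$ with entries $v_a=\phi_a^{\mathrm T}x_{(o(a))}$ agrees with $\Gamma x_{(i)}$ on $S_i$. Hence $Hv=0$, so $v=\Gamma x$ for some $x$. Property 2 gives $x_{(i)}=x$ for every $i$. ∎

Define linear maps $\Phi$ and $K$ by

$$(\Phi\mathbf x)_a=\phi_a^{\mathrm T}x_{(o(a))},\qquad (K\mathbf x)_{ia}=\phi_a^{\mathrm T}(x_{(i)}-x_{(o(a))})\quad(a\in S_i,\ o(a)\ne i).$$

The kernel of $K$ is the consensual subspace. Scale all the $\phi_a$ by a common factor so that $\|K\|^2\le\frac12$.

Call a map $\mathbb R^S\to\mathbb R^{np}$ *local* if its $i$th block reads only the entries in $S_i$. Property 2 provides a local decoder $E$ with $E\Phi J=J$. We also need a substitute for the mixing matrices of PG-EXTRA.

**Lemma 2 (Mixing map)** *There is a local map $\Psi$ such that $M\triangleq I-\Psi\Phi$ satisfies*

$$(M+M^{\mathrm T})J=0,\qquad J^{\mathrm T}MJ=0.\tag{5}$$

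*Proof.* Write $(\Psi v)_{(i)}=\sum_{a\in S_i}\psi_{ia}v_a$. In the unknowns $\psi_{ia}\in\mathbb R^p$, (5) is the linear system

$$(\Psi\Phi+\Phi^{\mathrm T}\Psi^{\mathrm T})J=2J,\qquad J^{\mathrm T}\Psi\Phi J=nI.$$

Using the trace inner product, pair the first equation with $[Y_1;\dots;Y_n]$ and the second with $Y_0$, where all $Y_i\in\mathbb R^{p\times p}$. The left sides give

$$\sum_i\sum_{a\in S_i}\psi_{ia}^{\mathrm T}\big(Y_i+Y_{o(a)}^{\mathrm T}+Y_0\big)\phi_a.$$

Suppose that this vanishes for all $\psi_{ia}$. Since $a\in S_{o(a)}$, subtraction gives $(Y_i-Y_{o(a)})\phi_a=0$ for $a\in S_i$. Property 3, applied row by row, gives $Y_1=\dots=Y_n$. Property 2 then gives $Y_1+Y_1^{\mathrm T}+Y_0=0$.

The right sides consequently pair to $2n\operatorname{tr}Y_1+n\operatorname{tr}Y_0=0$. By the Fredholm alternative, the system is solvable. ∎

### 2.3. The Coded Proximal Gradient Algorithm

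Agent $i$ keeps one register $z_{ia}$ for each $a\in S_i$. We use the abbreviations

$$v_a=z_{o(a),a},\qquad q_{ia}=(z_{ia}-v_a)/\kappa\quad(a\in S_i,\ o(a)\ne i).$$

---

**Algorithm 1: Coded proximal gradient**

Choose $\alpha>0$, $\kappa\in(0,1)$, and any initial register values.

**for** $k=0,1,\dots$, each agent $i$ reads its neighbors' registers and computes

$$x_{(i)}^{k+\frac12}=(\Psi v^k-K^{\mathrm T}q^k)_{(i)}-\alpha\nabla s_i\big((Ev^k)_{(i)}\big),$$

$$x_{(i)}^{k+1}=\operatorname{prox}_{\alpha r_i}\big(x_{(i)}^{k+\frac12}\big),$$

$$z_{ia}^{k+1}=z_{ia}^k+\kappa\big(\phi_a^{\mathrm T}x_{(i)}^{k+1}-v_a^k\big)\qquad(a\in S_i).$$

**end for**

---

The $i$th block of $K^{\mathrm T}q$ involves $q_{ja}$ only when $j=i$ or $o(a)=i$. Every step therefore uses registers of $N[i]$ alone. The estimate $x_{(i)}^{k+1}$ is output and then discarded. Algorithm 1 is thus a stationary linear method with at most $m_i$ registers at agent $i$.

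Put $\rho=1-\kappa$ and $\mathbf g^{k+1}=(\mathbf x^{k+\frac12}-\mathbf x^{k+1})/\alpha\in\partial\mathbf r(\mathbf x^{k+1})$. The iteration becomes

$$\mathbf x^{k+1}-\Psi v^k+K^{\mathrm T}q^k+\alpha\big(\nabla\mathbf s(Ev^k)+\mathbf g^{k+1}\big)=0,\tag{6}$$

$$v^{k+1}=\rho v^k+\kappa\Phi\mathbf x^{k+1},\qquad q^{k+1}=q^k+K\mathbf x^{k+1}.\tag{7}$$

## 3. CONVERGENCE ANALYSIS

Call $(\mathbf x^*,q^*,\mathbf g^*)$ an *optimal triple* if

$$K\mathbf x^*=0,\qquad\mathbf g^*\in\partial\mathbf r(\mathbf x^*),\qquad M\mathbf x^*+K^{\mathrm T}q^*+\alpha(\nabla\mathbf s(\mathbf x^*)+\mathbf g^*)=0.\tag{8}$$

**Lemma 3 (Optimality conditions)** *Under Assumptions 1 and 2, an optimal triple exists. In every optimal triple, $\mathbf x^*=Jx^*$ for a minimizer $x^*$ of (1).*

*Proof.* The first condition says that $\mathbf x^*$ is consensual. We have $\operatorname{range}K^{\mathrm T}=\ker J^{\mathrm T}$ and $J^{\mathrm T}MJ=0$. The last equation in (8) is therefore solvable for $q^*$ exactly when $J^{\mathrm T}(\nabla\mathbf s(\mathbf x^*)+\mathbf g^*)=0$. ∎

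Let $1/\nu$ be the smallest nonzero singular value of $K$. Then $\nu\ge1$ and $\|Q\mathbf u\|\le\nu\|K\mathbf u\|$ for all $\mathbf u$. Set

$$c=\max\{1,\ 2\nu^2\|M\|,\ \nu^2\|I-E\Phi\|^2\}.$$

**Theorem 1** *Let $m$ be admissible and let Assumptions 1 and 2 hold. Choose any $\alpha>0$ and*

$$0<\kappa\le\frac1{8c(1+\alpha L)}.$$

*From any initial state, the registers of Algorithm 1 converge, and $\mathbf x^k\to Jx^*$ for a minimizer $x^*$ of (1). The residuals*

$$R_k\triangleq\|Q\mathbf x^k\|^2+\Big\|\sum_i\big(\nabla s_i(x_{(i)}^k)+g_{(i)}^k\big)\Big\|^2$$

*are summable, and $\min_{1\le t\le k}R_t=o(1/k)$.*

*Proof.* Fix an optimal triple and define

$$\mathbf u^k=\mathbf x^k-\mathbf x^*,\qquad\tilde q^k=q^k-q^*,\qquad\tilde{\mathbf g}^k=\mathbf g^k-\mathbf g^*,$$

$$\mathbf w^k=Ev^k-\mathbf x^*,\qquad\mathbf t^k=\nabla\mathbf s(Ev^k)-\nabla\mathbf s(\mathbf x^*),$$

$$\Delta_k=\|\mathbf u^{k+1}-\mathbf u^k\|^2+\|K\mathbf u^k\|^2+\|K\mathbf u^{k+1}\|^2.$$

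For $k\ge1$, subtract (8) from (6), and then subtract $\rho$ times the same equation at index $k-1$. By (7),

$$\begin{aligned}0={}&\big[\mathbf u^{k+1}-\mathbf u^k+\rho K^{\mathrm T}K\mathbf u^k+\kappa K^{\mathrm T}\tilde q^k\big]+\kappa M\mathbf u^k\\&+\alpha(\tilde{\mathbf g}^{k+1}-\rho\tilde{\mathbf g}^k)+\alpha(\mathbf t^k-\rho\mathbf t^{k-1}).\end{aligned}\tag{9}$$

The matrix $M$ need not be monotone, but it now carries the small factor $\kappa$. We take the inner product of (9) with $\mathbf u^{k+1}$ and bound its four terms from below.

*The bracket.* We have the identities

$$2\langle\mathbf u^{k+1},\mathbf u^{k+1}-\mathbf u^k\rangle=\|\mathbf u^{k+1}\|^2-\|\mathbf u^k\|^2+\|\mathbf u^{k+1}-\mathbf u^k\|^2,$$

$$2\langle K\mathbf u^{k+1},K\mathbf u^k\rangle=\|K\mathbf u^{k+1}\|^2+\|K\mathbf u^k\|^2-\|K(\mathbf u^{k+1}-\mathbf u^k)\|^2,$$

$$2\langle K\mathbf u^{k+1},\tilde q^k\rangle=\|\tilde q^{k+1}\|^2-\|\tilde q^k\|^2-\|K\mathbf u^{k+1}\|^2.$$

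Since $\|K\|^2\le\frac12$ and $\kappa\le\frac14$, the bracket contributes at least

$$\tfrac12\big(\|\mathbf u^{k+1}\|^2-\|\mathbf u^k\|^2\big)+\tfrac\kappa2\big(\|\tilde q^{k+1}\|^2-\|\tilde q^k\|^2\big)+\tfrac14\Delta_k.\tag{10}$$

*The mixing term.* Let $X=M\Pi$. By (5), $X=QX$ and $M=QMQ+X-X^{\mathrm T}$. Setting $\xi_k=\langle\mathbf u^k,X\mathbf u^k\rangle$, we obtain

$$\begin{aligned}\langle\mathbf u^{k+1},M\mathbf u^k\rangle={}&\xi_{k+1}-\xi_k+\langle Q\mathbf u^{k+1},MQ\mathbf u^k\rangle\\&-\langle Q(\mathbf u^{k+1}+\mathbf u^k),X(\mathbf u^{k+1}-\mathbf u^k)\rangle\\ \ge{}&\xi_{k+1}-\xi_k-c\Delta_k.\end{aligned}\tag{11}$$

*The nonsmooth term.* Let $\beta_k=\mathbf r(\mathbf x^*)-\mathbf r(\mathbf x^k)+\langle\mathbf g^k,\mathbf u^k\rangle$. The subgradient inequalities at $\mathbf x^k$ and $\mathbf x^*$ give

$$0\le\beta_k\le\langle\tilde{\mathbf g}^k,\mathbf u^k\rangle,\qquad\beta_{k+1}-\beta_k\le\langle\mathbf g^{k+1}-\mathbf g^k,\mathbf u^{k+1}\rangle.$$

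Since $\tilde{\mathbf g}^{k+1}-\rho\tilde{\mathbf g}^k=\rho(\mathbf g^{k+1}-\mathbf g^k)+\kappa\tilde{\mathbf g}^{k+1}$, it follows that

$$\langle\mathbf u^{k+1},\tilde{\mathbf g}^{k+1}-\rho\tilde{\mathbf g}^k\rangle\ge\rho(\beta_{k+1}-\beta_k).\tag{12}$$

*The smooth term.* Let $\sigma_k=\langle\mathbf w^k,\mathbf t^k\rangle\ge0$ and

$$\mathbf d=\mathbf t^k-\rho\mathbf t^{k-1}=\rho(\mathbf t^k-\mathbf t^{k-1})+\kappa\mathbf t^k.$$

By (7), $\kappa E\Phi\mathbf u^k=\mathbf w^k-\rho\mathbf w^{k-1}$. Expanding and using the $1/L$-cocoercivity of $\nabla\mathbf s$ gives

$$\begin{aligned}\kappa\langle E\Phi\mathbf u^k,\mathbf d\rangle&=\rho\langle\mathbf w^k-\mathbf w^{k-1},\mathbf t^k-\mathbf t^{k-1}\rangle+\kappa^2\sigma_k+\rho\kappa(\sigma_k-\sigma_{k-1})\\&\ge\frac{\|\mathbf d\|^2}{2L}+\rho\kappa(\sigma_k-\sigma_{k-1}).\end{aligned}$$

The vector $\mathbf e=\mathbf u^{k+1}-E\Phi\mathbf u^k$ equals $\mathbf u^{k+1}-\mathbf u^k+(I-E\Phi)Q\mathbf u^k$, so $\|\mathbf e\|^2\le2c\Delta_k$. Young's inequality gives $\langle\mathbf e,\mathbf d\rangle\ge-\frac{\|\mathbf d\|^2}{2\kappa L}-\frac{\kappa L}2\|\mathbf e\|^2$. Hence

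$$\langle\mathbf u^{k+1},\mathbf d\rangle\ge\rho(\sigma_k-\sigma_{k-1})-\kappa Lc\Delta_k.\tag{13}$$

*Descent.* Define

$$V_k=\tfrac12\|\mathbf u^k\|^2+\kappa\xi_k+\tfrac\kappa2\|\tilde q^k\|^2+\alpha\rho(\beta_k+\sigma_{k-1}).$$

By (9)–(13), $\|X\|\le c$, and the choice of $\kappa$,

$$V_{k+1}\le V_k-\tfrac18\Delta_k,\qquad V_k\ge\tfrac14\|\mathbf u^k\|^2+\tfrac\kappa2\|\tilde q^k\|^2.\tag{14}$$

Thus $\mathbf x^k$ and $q^k$ are bounded, while $\mathbf x^{k+1}-\mathbf x^k$ and $Q\mathbf x^k$ are square summable.

*Residuals.* By (7),

$$v^{k+1}-\Phi\mathbf x^{k+1}=\rho(v^k-\Phi\mathbf x^k)-\rho\Phi(\mathbf x^{k+1}-\mathbf x^k).$$

Since $\rho<1$, the sequence $v^k-\Phi\mathbf x^k$ is square summable. So are $v^k-\Phi\mathbf x^{k+1}$ and $Ev^k-\mathbf x^{k+1}$. Equation (6) now shows that

$$M\mathbf x^k+K^{\mathrm T}q^k+\alpha(\nabla\mathbf s(\mathbf x^k)+\mathbf g^k)\tag{15}$$

is square summable. Multiply by $J^{\mathrm T}$ and use $J^{\mathrm T}K^{\mathrm T}=0$ and $J^{\mathrm T}M=J^{\mathrm T}MQ$. This gives $\sum_kR_k<\infty$, and therefore

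$$k\min_{1\le t\le k}R_t\le2\sum_{t>k/2}R_t\to0.$$

*Convergence.* By (15), $\mathbf g^k$ is bounded. A subsequence of $(\mathbf x^k,q^k,\mathbf g^k)$ therefore converges. Its limit is an optimal triple, because $K\mathbf x^k$ and (15) tend to zero and $\partial\mathbf r$ has a closed graph.

Define $V_k$ using this triple. Along the subsequence, $\beta_k\le\langle\tilde{\mathbf g}^k,\mathbf u^k\rangle\to0$ and $\sigma_{k-1}\le L\|Ev^{k-1}-\mathbf x^*\|^2\to0$, so $V_k\to0$. By (14), the whole sequence $(\mathbf x^k,q^k)$ converges. Then $v^k$ converges, and so do all the registers. ∎

## 4. LOWER BOUND

Consider the averaging problems $s_i=0$, $r_i(x)=\frac12\|x-b_{(i)}\|^2$, whose solution is the mean $\bar b$. Let $z$ collect all registers. On these problems a stationary linear method takes the form

$$z^{k+1}=Az^k+B\mathbf b,\qquad\mathbf x^{k+1}=Cz^k+D\mathbf b.\tag{16}$$

Agent $i$'s rows of $A$ and $C$ involve only registers of $N[i]$. The matrices $B$ and $D$ are block diagonal, with blocks $B_i$ and $D_i$.

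Averaging alone can be done with $p$ registers per agent, by starting at $\mathbf b$ and gossiping. Case (S2) of the next lemma shows that such a start does not help a method that must solve all problems (1).

**Lemma 4 (Steady states)** *For an exact method of type (S1) or (S2), there are a subspace $\mathcal R$ and a linear map $G:\mathbb R^{np}\to\mathcal R$ such that*

$$(I-A)\mathcal R=\mathcal R,\qquad(I-A)G=B,\qquad CG+D=\Pi.\tag{17}$$

*Proof.* We first find a state $z^0$ and a nonempty open set $\Omega\subseteq\mathbb R^{np}$ with the following property. For each $\mathbf b\in\Omega$, there is a sequence $\mathbf b^k\to\mathbf b$ for which

$$z^{k+1}=Az^k+B\mathbf b^k\ \text{ is bounded},\qquad Cz^k+D\mathbf b^k\to\Pi\mathbf b.\tag{18}$$

Under (S1), take $\mathbf b^k=\mathbf b$.

Under (S2), consider problems with $s_i=0$ and smooth $r_i$ satisfying $\frac12I\prec\nabla^2r_i\prec2I$. Adding a small enough multiple of a smooth, compactly supported function preserves this class. The answer to a proximal call is unchanged if the function is unchanged near the returned point.

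List the start-up procedure's proximal calls one at a time, and let $T$ bound their number. For each problem, let $t$ be the index of the first call that returns the minimizer $x^*$, with $t=T+1$ if there is none. Choose a problem that maximizes $t$.

Suppose that $t\le T$ and that call $t$ concerns $r_i$. For some $j\ne i$, add to $r_j$ a small bump with nonzero gradient at $x^*$, supported away from the first $t-1$ answers. The first $t$ answers do not change. The new minimizer differs from $x^*$, and it lies in the support of the bump, since otherwise it would be stationary for the old problem. Thus $t$ has increased, a contradiction.

So no call returns $x^*$. Choose a smooth, compactly supported $\chi$ that equals one near $x^*$ and vanishes near all returned points. Put $b^*_{(i)}=x^*-\nabla r_i(x^*)$. For $\mathbf b$ in a small neighborhood $\Omega$ of $\mathbf b^*$, set

$$\hat r_i(x)=r_i(x)+\chi(x)\langle\bar b-b_{(i)}-\nabla r_i(\bar b),\,x\rangle.$$

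These problems all produce the same $z^0$. Since $\nabla\hat r_i(\bar b)=\bar b-b_{(i)}$, the minimizer is $\bar b$. Run the method and put

$$b^k_{(i)}=x^{k+1}_{(i)}-\nabla\hat r_i(x^{k+1}_{(i)}).$$

The single proximal call in iteration $k$ has the same answer as it would for $\frac12\|x-b^k_{(i)}\|^2$. Exactness gives $\mathbf b^k\to\mathbf b$ and (18).

In either case, let $\mathcal R$ be the smallest $A$-invariant subspace containing $\operatorname{range}B$. For $\mathbf b,\mathbf b'\in\Omega$, the difference of the two trajectories in (18) is bounded and lies in $\mathcal R$. A limit point $z\in\mathcal R$ of its Cesàro means satisfies

$$(I-A)z=B(\mathbf b-\mathbf b'),\qquad Cz+D(\mathbf b-\mathbf b')=\Pi(\mathbf b-\mathbf b').$$

The differences $\mathbf b-\mathbf b'$ contain a basis of $\mathbb R^{np}$, and this defines $G$. Finally, $(I-A)\mathcal R$ is an $A$-invariant subspace of $\mathcal R$ containing $\operatorname{range}B$, so it equals $\mathcal R$. ∎

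**Theorem 2** *The budget of every exact stationary linear method of type (S1) or (S2) is admissible.*

*Proof.* We use only locality and (17).

*Each agent can decode the mean.* Suppose that $\mathbf b$ is supported at agent $i$ and $B\mathbf b=0$. Since $I-A$ is injective on $\mathcal R$, we have $G\mathbf b=0$. Any other agent's block of $CG+D=\Pi$ then gives $b_{(i)}=0$. Hence each $B_i$ is injective, $m_i\ge p$, and $G$ is injective.

Let $B_i^+$ be a left inverse of $B_i$. With a subscript $i$ denoting agent $i$'s rows, put

$$\Xi_i=C_i+D_iB_i^+(I-A)_i.$$

This matrix involves only registers of $N[i]$, and $\Xi_iG\mathbf b=\bar b$ for every $\mathbf b$.

*Choice of $h$.* Let $\mathcal Z=G(\ker J^{\mathrm T})$. It has dimension $(n-1)p$, so $\dim\mathcal Z^\perp=p+\delta(\mathcal V)$. Choose that many registers so that restriction to them is injective on $\mathcal Z^\perp$. Let $h_j$ count the chosen registers at agent $j$. This gives the equality in (3).

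For a nonempty $P$, let $\mathcal Y_P$ consist of the vectors in $\mathcal Z^\perp$ supported on registers of $N[P]$. By injectivity of the restriction,

$$\dim\mathcal Y_P\le h(N[P]).$$

It remains to find $p+\delta(P)$ independent vectors in $\mathcal Y_P$.

*Counting local constraints.* Let $\mathcal F$ consist of the vectors $y$ supported on registers of $P$ with $B^{\mathrm T}y=0$. Its dimension is $\delta(P)$. Write $\mathcal F=\mathcal F_0\oplus\mathcal F_1$ with $\mathcal F_0=\mathcal F\cap\mathcal R^\perp$, and set

$$\mathcal W=\mathcal F_0+(I-A)^{\mathrm T}\mathcal F_1.$$

Vectors in $\mathcal W$ are supported on registers of $N[P]$. They are orthogonal to $\operatorname{range}G$, because $\operatorname{range}G\subseteq\mathcal R$ and $(I-A)G=B$. Thus $\mathcal W\subseteq\mathcal Y_P$.

Suppose that $y_0+(I-A)^{\mathrm T}y_1=0$ with $y_0\in\mathcal F_0$ and $y_1\in\mathcal F_1$. Then $y_1$ is orthogonal to $(I-A)\mathcal R=\mathcal R$, so $y_1=0$ and $y_0=0$. Hence $\dim\mathcal W=\delta(P)$.

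Finally, take any $i\in P$. Since $\Xi_iG=J^{\mathrm T}/n$, the $p$ rows of $\Xi_i$ belong to $\mathcal Y_P$ and are independent modulo $\mathcal W$. This proves (3). ∎

Theorems 1 and 2 together prove the main result. The same count applies to a class of nonlinear methods.

**Corollary 1 (Nonlinear methods)** *On averaging problems, let agent $i$'s update and output be time-invariant functions of $b_{(i)}$ and the registers of $N[i]$. Suppose that these functions are $C^1$ near a pair $(z^*,\mathbf b^*)$, where $z^*$ is a fixed point for $\mathbf b^*$ at which the state Jacobian does not have eigenvalue $1$. If all nearby fixed points, for nearby data, output the mean, then $m$ is admissible.*

*Proof.* The implicit function theorem gives a $C^1$ family of fixed points $z(\mathbf b)$. Let $G$ be its derivative at $\mathbf b^*$, and let $A,B,C,D$ be the Jacobians of the update and output. They have the locality properties of (16) and satisfy (17), with $\mathcal R$ the whole state space. The proof of Theorem 2 applies. ∎

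## 5. EXAMPLES

Let $m^*$ be the least value of $\max_i m_i$ over the exact methods of Section 2.1. PG-EXTRA gives $m^*\le2p$.

**Corollary 2 (Well-connected networks)** *If $\mathcal G$ is $d$-vertex-connected, then $m^*\le p+\lceil p/d\rceil$. If $\mathcal G$ has maximum degree $d$, every exact method satisfies*

$$\sum_i m_i\ge(n-1)p\Big(1+\frac1d\Big).\tag{19}$$

*If both hypotheses hold and $n>(d+1)p$, then $m^*=p+\lceil p/d\rceil$.*

*Proof.* Let $\ell=\lceil p/d\rceil$. Take $\delta_i=\ell$ for all $i$, $h_1=\ell+p$, and $h_i=\ell$ for $i\neq1$. If $N[P]=\mathcal V$, then $h(N[P])=p+n\ell$. Otherwise $N[P]\setminus P$ is a vertex cut, so $h(N[P])\ge\ell(|P|+d)\ge p+\delta(P)$. Thus (3) holds.

For (19), sum (3) over the singletons:

$$(d+1)h(\mathcal V)\ge np+\delta(\mathcal V)=(n-1)p+h(\mathcal V).$$

Then use $\sum_im_i=(n-1)p+h(\mathcal V)$. When $n>(d+1)p$, (19) gives $m^*>p+(p-1)/d$, and integrality finishes the proof. ∎

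A ring thus needs at most $\lceil3p/2\rceil$ numbers per agent, and a two-dimensional torus at most $\lceil5p/4\rceil$. If $d$ divides $p$, one can design the code in dimension $d$ and take its Kronecker product with $I_{p/d}$. Neither the number of distinct coefficients nor the constant $c$ then grows with $p$.

**Corollary 3 (A network on which $2p$ is optimal)** *Let $\mathcal G$ be a tree consisting of a center and $\ell\ge2p$ paths of length two attached to it. Then $m^*=2p$.*

*Proof.* The leaves have disjoint closed neighborhoods. Summing (3) over them gives

$$p+\delta(\mathcal V)=h(\mathcal V)\ge\ell p+\delta(\text{leaves}).$$

One of the other $\ell+1$ agents therefore has $\delta_i\ge p(\ell-1)/(\ell+1)>p-1$. ∎

Finally, we identify what mixing coordinates gains. A method *keeps coordinates apart* if each register is assigned to one coordinate of $x$ and its linear rules combine only quantities assigned to the same coordinate. PG-EXTRA is such a method.

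**Corollary 4 (Methods without coding)** *Let $\gamma$ be the domination number of $\mathcal G$. An exact method that keeps coordinates apart has $\sum_im_i\ge(n-1+\gamma)p$. If it also treats all coordinates alike and $\gamma>1$, then some agent holds at least $2p$ numbers.*

*Proof.* The system (16) splits into $p$ systems of problem dimension one, and so do $\mathcal R$ and $G$ in Lemma 4. The proof of Theorem 2 applies to each. In dimension one, the support of $h$ is a dominating set, and the number of registers is $n-1+h(\mathcal V)$. If $\gamma>1$, this exceeds $n$, so some agent has two registers for that coordinate. ∎

For a concrete case, take the cycle $1,2,3,4$ and $p=2$. Let agents $1,2,3$ own shares $1,2,3$, with directions $(1,0)$, $(1,1)$, and $(0,1)$. The sets

$$S_1=\{1,2\},\qquad S_2=\{1,2,3\},\qquad S_3=\{2,3\},\qquad S_4=\{1,3\}$$

have the properties in Lemma 1. Algorithm 1 then uses 9 registers, which is optimal by (19). A method that keeps coordinates apart needs at least 10, and PG-EXTRA uses 16.

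The ratio between the overheads is unbounded. For each $\varepsilon>0$ and each sufficiently large fixed $d$, a random $d$-regular graph has $\gamma\ge(1-\varepsilon)n\ln d/d$ [17] and is $d$-connected [18], with probability tending to one as $n\to\infty$. When $d$ divides $p$, Algorithm 1 needs $p/d$ numbers per agent beyond the first $p$ on such graphs. Methods that keep coordinates apart need, on average, at least $(1-\varepsilon)p\ln d/d-p/n$.
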